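# Estimation of Optimal Transport Maps Below Lipschitz Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport (OT) maps are commonly learned from unpaired samples. The minimax theory for this task covers Lipschitz and smoother maps, although natural conditions on the data often guarantee only Hölder continuity. We determine the minimax rate, up to logarithmic factors, for every concave modulus of continuity. If the source density is bounded above and below on $[0,1]^d$, $d\ge2$, and the map has modulus $\omega$, then the squared $L^2$ risk from $n$ samples is of order $n^{-1/d}\,\omega(n^{-1/d})$. For $\beta$-Hölder maps with $0<\beta\le1$, this is $n^{-(1+\beta)/d}$. A nearest-neighbor estimator attains the rate without knowing $\omega$. The lower bound holds even if one of the two distributions is known. Its proof hides a bit in the high-order moments of a random density, then solves the resulting transport problem exactly to show that the bit moves the map while preserving its modulus of continuity.

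## 1 Introduction

Optimal transport selects, among all ways of turning one distribution into another, the one that moves mass the least. For the quadratic cost and a source $\mu$ with a density, the solution is the unique gradient of a convex function, $T=\nabla\varphi$, that pushes $\mu$ to the target $\nu$ (Brenier, 1991). This *Brenier map* is used to align datasets, define multivariate quantiles, and build generative models. In such applications it must be estimated from independent samples of $\mu$ and $\nu$.

The problem is well understood for regular maps. Hütter and Rigollet (2021) showed that maps of smoothness $\alpha>1$ can be estimated in squared $L^2(\mu)$ error at the rate $n^{-2\alpha/(2\alpha-2+d)}$, and that this is optimal up to logarithms. At the Lipschitz endpoint, plug-in estimators attain $n^{-2/d}$ (Manole et al., 2024). Lipschitz continuity, however, is a demanding assumption. Even for densities bounded above and below on convex sets, regularity theory provides only a Hölder map (Caffarelli, 1992), and Lipschitz bounds can fail (Wang, 1995). Pooladian et al. (2023) identified this assumption as a central limitation of the theory. To our knowledge, the minimax rate has not been determined for any Hölder exponent $\beta\in(0,1)$.

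### 1.1 Minimax Rates for General Moduli and Contributions

Fix $d\ge2$ and $\Omega=[0,1]^d$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(1)=1$. Let $\mathcal P(\omega)$ consist of the pairs $(\mu,\nu)$ such that $\mu$ has a density on $\Omega$ with values in $[1/2,2]$, and $\nu=T_\sharp\mu$, where $T=\nabla\varphi$ for a convex $\varphi\in C^1(\mathbb R^d)$ and
$$\|T(x)-T(x')\|\le\omega(\|x-x'\|)\qquad\text{whenever }\|x-x'\|\le1 .$$
We observe $n_X$ samples from $\mu$ and $n_Y$ samples from $\nu$, all independent. Set $n=n_X\wedge n_Y$ and $h=n^{-1/d}$, and define
$$\mathcal R_p(\omega)=\inf_{\hat T}\ \sup_{(\mu,\nu)\in\mathcal P(\omega)}\ \mathbb E\int\|\hat T-T\|^p\,d\mu .$$
Our main result is that, for every modulus, every $p\in[1,2]$, and all $n\ge n_0(d)$,
$$(\log n)^{-54}\;h\,\omega(h)^{p-1}\ \lesssim\ \mathcal R_p(\omega)\ \lesssim\ (\log n)^{4}\;h\,\omega(h)^{p-1}. \tag{1}$$
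The constants depend only on $d$, so $\omega$ may vary with $n$. We have not optimized the logarithms.

In Section 2, we relate the error of a transport plan to its excess cost. In Section 3, we use these relations to show that one estimator attains (1) for all moduli simultaneously.

In Section 4, we prove the lower bound, which is the main technical contribution. The usual lower bounds for OT maps prescribe the maps and read off the densities. We need the moments of two random densities to match exactly, so we prescribe the densities instead. The map is then the solution of a Monge–Ampère equation whose ellipticity degenerates as $n$ grows, and we must show that this solution has modulus $O(\omega)$ at every scale. We do so with a linear estimate whose constant is unaffected by the degeneracy.

**Related work.** Rates under Lipschitz or stronger assumptions are also given by Deb et al. (2021), Divol et al. (2025), Balakrishnan and Manole (2025), and Kim et al. (2026). Pooladian et al. (2023) obtain the squared $L^2$ rate $n^{-1/2}$ for finitely supported targets. Cazelles et al. (2026) allow general compactly supported targets and prove an $L^1$ rate of $n^{-1/(4d)}$ for $d>2$. They leave its optimality open, noting that the closest lower bound comes from much more regular classes.

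Two kinds of inequalities convert an excess cost $\Delta$ into a squared $L^2$ error. The smoothness argument of Gigli (2011) and Li and Nochetto (2021), adapted to a $\beta$-Hölder map, gives $\Delta^{2\beta/(1+\beta)}$. The inequality of Mérigot (2026), extended by Ruan (2026), gives $\Delta^{1/2}$ without continuity. At the statistical scale $\Delta\approx h^2$, these bounds are $h^{4\beta/(1+\beta)}$ and $h$, while the Lipschitz subclass supplies the lower bound $h^2$. For every $\beta\in(0,1)$, the true rate $h^{1+\beta}$ differs polynomially from all three.

Our lower bound uses moment-matching priors, a standard tool in functional estimation (Lepski et al., 1999) that Niles-Weed and Rigollet (2022) applied to Wasserstein distances. It also uses the classical partial Legendre transform (see Schulz, 1990). Estimates of Hölder regularity in only some of the variables, of the type in Lemma 4, were studied for uniformly elliptic equations by Dong and Kim (2011).

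### 1.2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $\varphi^*$ for the convex conjugate. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$. Throughout, $n$ exceeds a threshold depending only on $d$. We often use that $\omega(r)/r$ is nonincreasing, and hence that $\omega(r)\ge r$.

**Empirical convergence.** The distance $\mathsf W_\infty$ is the least essential supremum of $\|x-y\|$ over couplings.

**Fact 1** (García Trillos and Slepčev, 2015, Theorem 1.1). *Let $\mu$ have a density on $\Omega$ with values in $[1/2,2]$, and let $\mu_n$ be its $n$-sample empirical measure. With probability $1-O(n^{-2})$, we have $\mathsf W_\infty(\mu,\mu_n)\lesssim(\log n)^{3/4}n^{-1/2}$ if $d=2$, and $\mathsf W_\infty(\mu,\mu_n)\lesssim(\log n/n)^{1/d}$ if $d\ge3$.*

## 2 Basic Properties of the Fenchel Gap

Fix $(\mu,\nu)\in\mathcal P(\omega)$. For $r\in(0,1]$, define the nonnegative functions
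$$\Gamma(x,y)=\varphi(x)+\varphi^*(y)-\langle x,y\rangle,\qquad S_r(x)=\sum_{i=1}^d\big[\varphi(x+re_i)+\varphi(x-re_i)-2\varphi(x)\big].$$
The mean of $\Gamma$ under a coupling of $\mu$ and $\nu$ is its excess cost for $\frac12\|x-y\|^2$. The following lemmas are proved in Appendix A. The first combines the two kinds of inequalities discussed above, using the continuity-free argument for errors below $\omega(r)$ and the smoothness argument for larger ones.

**Lemma 1** (Gap controls error). *For all $x,y\in\mathbb R^d$ and $p\in[1,2]$,*
$$\|y-T(x)\|^p\lesssim\frac{\omega(r)^{p-1}}{r}\big(\Gamma(x,y)+S_r(x)\big).$$

**Lemma 2** (Short displacements). *If $\|x'-x\|\le r/(2\sqrt d)$, then $\Gamma(x,T(x'))\le S_r(x)$. Moreover, $\int S_r\,d\mu\le4dr^2$.*

Thus, moving each point a distance $O(r)$ before applying $T$ creates an average gap of $O(r^2)$, whatever the modulus. This is a second-order counterpart of the composition lemma of Nietert and Goldfeld (2025), which bounds the change in their transportation error linearly in the displacement.

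## 3 Adaptive Estimation with Nearest Neighbors

We use the estimator of Manole et al. (2024). Keep $n$ samples from each distribution, and let $\hat\jmath$ be a permutation minimizing $\sum_i\|X_i-Y_{\hat\jmath(i)}\|^2$. Let $V_1,\dots,V_n$ be the Voronoi cells of $X_1,\dots,X_n$ in $\Omega$. Set $\hat T(x)=Y_{\hat\jmath(i)}$ for $x\in V_i$.

**Theorem 1** (Upper bound). *For every modulus $\omega$, every $(\mu,\nu)\in\mathcal P(\omega)$, and every $p\in[1,2]$,*
$$\mathbb E\int\|\hat T-T\|^p\,d\mu\lesssim(\log n)^4\,h\,\omega(h)^{p-1}.$$

*Proof.* Write $Y_j=T(X_j')$, where the $X'_j$ are i.i.d. from $\mu$. Set $\varepsilon=C(\log^2n/n)^{1/d}$ and $r=4\sqrt d\,\varepsilon$, with $C\ge1$ large enough for Fact 1. With probability $1-O(n^{-2})$, the empirical measures of both $(X_i)$ and $(X'_j)$ are within $\varepsilon$ of $\mu$ in $\mathsf W_\infty$. The loss is always $O(1)$, so the complementary event contributes $O(n^{-2})$, which is negligible.

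On the good event, Birkhoff's theorem gives a permutation $j$ with $\|X_i-X'_{j(i)}\|\le2\varepsilon$ for all $i$. The permutation $\hat\jmath$ also minimizes the sum of the Fenchel gaps, so Lemma 2 yields
$$\sum_i\Gamma(X_i,Y_{\hat\jmath(i)})\le\sum_i\Gamma(X_i,T(X'_{j(i)}))\le\sum_iS_r(X_i).$$
Every point of $V_i$ is within $\varepsilon$ of $X_i$, and hence $\mu(V_i)\lesssim\log^2n/n$. For $x\in V_i$, split the error into $Y_{\hat\jmath(i)}-T(X_i)$ and $T(X_i)-T(x)$. Apply Lemma 1 to both parts, and Lemma 2 to the second. This gives
$$\int\|\hat T-T\|^pd\mu\lesssim\frac{\omega(r)^{p-1}}r\left(\frac{\log^2n}{n}\sum_iS_r(X_i)+\int S_r\,d\mu\right).$$
By Lemma 2, the right side has expectation $O(r\,\omega(r)^{p-1}\log^2n)$. Finally, $h\le r\lesssim h\log n$ and $\omega(r)\le(r/h)\,\omega(h)$. ∎

## 4 Minimax Lower Bound

**Theorem 2** (Lower bound). *For every modulus $\omega$ and every $p\in[1,2]$,*
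$$\mathcal R_p(\omega)\gtrsim(\log n)^{-54}\,h\,\omega(h)^{p-1}.$$
*The bound also holds if the estimator is given $\nu$ and $n$ samples from $\mu$, or $\mu$ and $n$ samples from $\nu$.*

Theorems 1 and 2 prove (1). Taking $\omega(r)=r^\beta$ and $\omega(r)=1\wedge Kr$ gives two consequences.

**Corollary 1** (Hölder maps). *For $\omega(r)=r^\beta$ with $0<\beta\le1$, the minimax squared $L^2$ risk is $n^{-(1+\beta)/d}$, up to logarithmic factors.*

**Corollary 2** (Large Lipschitz constants). *For $\omega(r)=1\wedge Kr$ with $1\le K\le n^{1/d}$, the minimax squared $L^2$ risk is $Kn^{-2/d}$, up to logarithmic factors.*

**Remark 1** (Comparison with smooth maps). The exponent $2\beta/(2\beta-2+d)$ from the smooth theory does not extend below $\beta=1$. The true rate is faster when $d>2+2\beta$ and slower when $d<2+2\beta$.

**The hard instances.** From now on, write points of $\Omega$ as $(x,z)$ with $x\in[0,1]^{d-1}$. Set
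$$L=\lceil\log n\rceil,\qquad \ell=\frac1{4\lceil n^{1/d}\rceil},\qquad \tau=\ell L^{-10},\qquad\delta=\ell L^{-20},\qquad\gamma=L^{-7}.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$, compactly supported in $(0,1)$ and equal to one on $[\theta,1-\theta]$. The constant $\theta=\theta(d)\le1/4$ is chosen in Appendix B.3. The construction has three parts.

*Steep layers.* Let $M=\lceil1/(32\,\omega(\delta))\rceil$, so that $M\asymp1/\omega(\delta)$ and $M\delta\le1/8$. Define
$$\psi(u)=\sum_{j=0}^{M-1}\chi\Big(\frac{u-\frac34-\frac{j}{8M}}{\delta}\Big),\qquad t(u)=\int_0^u\Big(1+\frac12\sin\frac{2\pi s}\delta+\frac{\psi(s)}{M\delta}\Big)ds .$$
The $M$ bumps of $\psi$ have disjoint supports in $[3/4,7/8]$. We have $t'\ge1/2$ and $t(1)\le2$.

*A source ripple.* Let $b(x,z)=\gamma\delta\cos(\pi x_1)\,\chi(2z)\sin(2\pi z/\delta)$.

*Hidden shifts.* Tile $[0,1]^{d-1}\times[0,1/2]$ by blocks of width $\ell$ in each $x$ coordinate and height $2\tau$. For the block $Q$ with lowest corner $(x^Q,z^Q)$, put
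$$a_Q(x,z)=\Big[\chi\Big(\frac{z-z^Q}\tau\Big)-\chi\Big(\frac{z-z^Q}\tau-1\Big)\Big]\prod_{i=1}^{d-1}\chi\Big(\frac{x_i-x_i^Q}\ell\Big).$$
Given integers $Z_Q\in\{0,\dots,L\}$, let $a=\frac\delta2\sum_QZ_Qa_Q$.

We place the shifts in a distribution from which only $n$ samples are available. Set $(a_\mu,a_\nu)=(a,0)$ if this is the source, and $(a_\mu,a_\nu)=(0,a)$ if it is the target. Define
$$F(x,z)=z+a_\mu(x,z)+b(x,z),\qquad\varrho(y,u)=1-\partial_ua_\nu(y,u).$$
Both $\partial_zF=1+O(L^{-7})$ and $\varrho=1+O(L^{-9})$ are probability densities on $\Omega$. Let $\mu_Z$ have density $\partial_zF$, and let $\nu_Z$ be the image of $\varrho(y,u)\,dy\,du$ under $(y,u)\mapsto(y,t(u))$. Only one of the two measures depends on $Z$.

Informally, both measures carry a ripple of period $\delta$, and transport within $Q$ shifts one ripple against the other by $Z_Q$ half-periods. The ripples are in or out of phase according to the parity of $Z_Q$. When all parities agree, their interaction drives a circulation through the cube that displaces the steep layers by about $\gamma\delta$. The next three statements, proved in Appendix B, give the properties we need.

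**Proposition 1** (Regularity). *For every $Z$, there is a convex $\varphi_Z\in C^1(\mathbb R^d)$ whose gradient $T_Z$ pushes $\mu_Z$ to $\nu_Z$ and has modulus of continuity at most $C_d\,\omega$ at distances up to one.*

For a map $S$ with last coordinate $S_d$, define
$$\Theta(S)=\int_\Omega\big(t(z)-S_d(x,z)\big)\cos(\pi x_1)\,\psi(z)\,dx\,dz .$$

**Proposition 2** (Separation). *If $(-1)^{Z_Q}=\sigma$ for every block $Q$, then $\sigma\,\Theta(T_Z)\gtrsim\gamma\delta$.*

For $\sigma\in\{\pm1\}$, let $\Pi_\sigma$ be the prior under which the $Z_Q$ are independent $\mathrm{Binomial}(L,1/2)$ variables, each conditioned on $(-1)^{Z_Q}=\sigma$.

**Lemma 3** (Indistinguishability). *The laws of the data under $\Pi_{+1}$ and $\Pi_{-1}$ are within total variation distance $1/2$.*

*Proof of Theorem 2.* By Proposition 1, shrinking the targets by the factor $C_d$ places every instance in $\mathcal P(\omega)$. This changes the risk by a constant factor, so we may work with the unscaled instances.

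Draw $\sigma$ uniformly and $Z\sim\Pi_\sigma$. Given an estimator $\hat T$, which we may assume is integrable over $\Omega$, guess $\sigma$ by the sign of $\Theta(\hat T)$. By Lemma 3, this guess is wrong with probability at least $1/4$. When it is wrong, Proposition 2 and Hölder's inequality give
$$\gamma\delta\lesssim|\Theta(\hat T)-\Theta(T_Z)|\lesssim(M\delta)^{1-1/p}\,\|\hat T-T_Z\|_{L^p(\mu_Z)},$$
since $0\le\psi\le1$ is supported on a set of length at most $M\delta$. The risk is therefore at least a constant times $\gamma^p\delta\,\omega(\delta)^{p-1}$. Now use $\delta\asymp hL^{-20}$ and $\omega(\delta)\ge(\delta/h)\,\omega(h)$ to obtain the lower bound $L^{-27p}h\,\omega(h)^{p-1}$, up to a constant. ∎

## 5 Discussion

Up to logarithms, the difficulty of estimating a continuous Brenier map is determined by its modulus at the single scale $n^{-1/d}$. Continuity improves the squared $L^2$ rate in proportion to $\omega(n^{-1/d})$, and it leaves the $L^1$ rate unchanged.

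Beyond the logarithmic factors, two questions remain. First, our source densities are uniformly close to one but oscillate on a scale that shrinks with $n$. How does the rate for Hölder maps change under a uniform smoothness bound on the source density? Second, our target densities are bounded above but become small inside the steep layers. The result therefore does not determine the rate for the smaller class in which both densities are bounded above and below on convex sets.

## References

- H. Bahouri, J.-Y. Chemin, and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.
- S. Balakrishnan and T. Manole. Stability bounds for smooth optimal transport maps and their statistical implications. Preprint, 2025.
- Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
- L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 1992.
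- E. Cazelles, E. Pauwels, and L. Portales. Statistical estimation of Monge transport maps via Brenier potentials. arXiv:2604.22366, 2026.
- N. Deb, P. Ghosal, and B. Sen. Rates of estimation of optimal transport maps using plug-in estimators via barycentric projections. *NeurIPS*, 2021.
- V. Divol, J. Niles-Weed, and A.-A. Pooladian. Optimal transport map estimation in general function spaces. *Ann. Statist.*, 2025.
- H. Dong and S. Kim. Partial Schauder estimates for second-order elliptic and parabolic equations. *Calc. Var. PDE*, 2011.
- N. García Trillos and D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*, 2015.
- N. Gigli. On Hölder continuity-in-time of the optimal transport map towards measures along a curve. *Proc. Edinb. Math. Soc.*, 2011.
- J.-C. Hütter and P. Rigollet. Minimax estimation of smooth optimal transport maps. *Ann. Statist.*, 2021.
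- K. Kim, I. Kong, and Y. Kim. Deep barycentric regression for optimal transport map estimation and its statistical optimality. arXiv:2609.06598, 2026.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- W. Li and R. Nochetto. Quantitative stability and error estimates for optimal transport plans. *IMA J. Numer. Anal.*, 2021.
- T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.*, 2024.
- Q. Mérigot. Preprint on the stability of Brenier maps, 2026. Theorem 3.4, as reported in Section 1.2 of Ruan (2026).
- S. Nietert and Z. Goldfeld. Estimation of stochastic optimal transport maps. arXiv:2512.09499, 2025.
- J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- A.-A. Pooladian, V. Divol, and J. Niles-Weed. Minimax estimation of discontinuous optimal transport maps: The semi-discrete case. *ICML*, 2023.
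- Y. Ruan. Sharp conditioning and quantitative stability of optimal transport. arXiv:2610.07577, 2026.
- F. Schulz. *Regularity Theory for Quasilinear Elliptic Systems and Monge–Ampère Equations in Two Dimensions*. Springer, 1990.
- X.-J. Wang. Some counterexamples to the regularity of Monge–Ampère equations. *Proc. Amer. Math. Soc.*, 1995.

## A Proofs for Section 2

Let $R(x,w)=\varphi(x+w)-\varphi(x)-\langle T(x),w\rangle$. This function is nonnegative and convex in $w$, and $S_r(x)=\sum_i[R(x,re_i)+R(x,-re_i)]$.

### A.1 Proof of Lemma 1

Since $\varphi^*(y)\ge\langle x+w,y\rangle-\varphi(x+w)$, every $w$ satisfies
$$\Gamma(x,y)\ge\langle y-T(x),w\rangle-R(x,w). \tag{2}$$
Write $e=\|y-T(x)\|$. Taking $w=\pm re_i$ with the appropriate signs and summing over $i$ gives $re\le d\,\Gamma(x,y)+S_r(x)$. This proves the lemma when $e\le4\omega(r)$.

Suppose that $e>4\omega(r)$. Dividing a segment into pieces of length at most $r$ shows that $R(x,w)\le\omega(r)\|w\|(1+\|w\|/r)$. Choose $w$ in the direction of $y-T(x)$ with $\|w\|=re/(4\omega(r))\ge r$. Then $R(x,w)\le e\|w\|/2$, and (2) gives $\Gamma(x,y)\ge re^2/(8\omega(r))$. Hence
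$$e^p\le\omega(r)^{p-2}e^2\le8\,\omega(r)^{p-1}\,\Gamma(x,y)/r .\qquad∎$$

### A.2 Proof of Lemma 2

Let $w=x'-x$. Convexity gives $\langle T(x'),w\rangle\le\varphi(x+2w)-\varphi(x+w)$, so
$$\Gamma(x,T(x'))=\varphi(x)-\varphi(x+w)+\langle T(x'),w\rangle\le R(x,2w)-2R(x,w)\le R(x,2w).$$
The vector $2w$ lies in the convex hull of the points $\pm re_i$. Therefore $R(x,2w)\le S_r(x)$.

For the second claim, let $\phi$ be the restriction of $\varphi$ to a coordinate line. Then
$$\int_0^1[\phi(s+r)+\phi(s-r)-2\phi(s)]\,ds\le r\int_0^1[\phi'(s+r)-\phi'(s-r)]\,ds=r\int_{-r}^r[\phi'(1+s)-\phi'(s)]\,ds\le2r^2 .$$
Integrate over the other coordinates, sum over the $d$ directions, and use that the density is at most $2$. ∎

## B Proofs for Section 4

We extend functions of $x\in[0,1]^{d-1}$ to be even and $2$-periodic in each coordinate. The operators $\nabla$, $\Delta$ and $\operatorname{div}$ act on $x$ only, and $\bar g(u)$ denotes the mean of $g(\cdot,u)$. For continuous $g:\mathbb R^{d-1}\times[0,1]\to\mathbb R$ and $s\in\{1/2,3/2\}$, define
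$$\|g\|_s=\sup_{u\in[0,1]}\|g(\ell\,\cdot,u)\|_{C^s(\mathbb R^{d-1})},$$
and likewise for vector fields. This is the Hölder norm in $x$ at scale $\ell$. It satisfies $\|g_1g_2\|_s\lesssim\|g_1\|_s\|g_2\|_s$. We also use
$$\|f\|_*=\ell\,\|f\|_{1/2}+\inf\{\|\Phi\|_\infty:\ \Phi\text{ periodic},\ f=\operatorname{div}\Phi\text{ in distributions}\}.$$

For $\lambda\in\{1,2,4,\dots\}$, call a function *$\lambda$-localized* if it involves only the modes $e^{i\pi\langle m,x\rangle}$ with $\lambda/2\le\|m\|\le2\lambda$. Let $P_\lambda$ be the corresponding smooth radial Littlewood–Paley multipliers, so that $\sum_\lambda P_\lambda g=g-\bar g$.

**Fact 2** (Littlewood–Paley estimates; Bahouri et al., 2011, Chapter 2).

1. *If $g$ is $\lambda$-localized, then $\|\nabla g\|_\infty\lesssim\lambda\|g\|_\infty$, $\|\Delta g\|_\infty\asymp\lambda^2\|g\|_\infty$, and $\|e^{\kappa\Delta}g\|_\infty\lesssim e^{-c\kappa\lambda^2}\|g\|_\infty$ for $\kappa\ge0$, where $c=c(d)>0$.*
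2. *We have $\|P_\lambda g\|_\infty\lesssim\|g\|_\infty\wedge(\lambda\ell)^{-s}\|g\|_s$.*
3. *If the $g_\lambda$ are $\lambda$-localized and $\|g_\lambda\|_\infty\le1\wedge(\lambda\ell)^{-s}$, then $\|\sum_\lambda g_\lambda\|_s\lesssim\log(1/\ell)$.*

The last two items are the dyadic characterization of Hölder spaces, rescaled by $\ell$. The logarithm counts the frequencies $\lambda\le1/\ell$.

### B.1 A Linear Estimate

The following bound does not depend on the size of $t'$ inside the steep layers.

**Lemma 4.** *Suppose that $\|g\|_{3/2}+\|f\|_*<\infty$ and that $g=0$ for $u\ge5/8$. Then the system*
$$\partial_uq=\Delta v+f,\qquad\partial_uv=-t'(u)\,(q+g-\bar g),\qquad q(\cdot,0)=q(\cdot,1)=0 \tag{3}$$
*has a $C^1$ solution that is even and periodic in $x$, depends linearly on $(g,f)$, and satisfies $\bar q=\bar v=0$ and*
$$\|q\|_{3/2}+\|\nabla v\|_{3/2}\lesssim L\,\big(\|g\|_{3/2}+\|f\|_*\big).$$

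*Proof.* First let $g$ and $f$ be $\lambda$-localized. For each Fourier mode, (3) is a linear two-point boundary value problem. Its homogeneous version implies $q''=\pi^2\|m\|^2t'q$ with zero boundary values, which forces $q=v=0$. Thus (3) has a unique $\lambda$-localized solution. We claim that
$$\|q\|_\infty+\lambda\|v\|_\infty\lesssim\|g\|_\infty+\lambda^{-1}\|f\|_\infty. \tag{4}$$

Let $\mathcal A$ be either $\mathcal A_N=\partial_u\big((t')^{-1}\partial_u\big)$ with Neumann conditions or $\mathcal A_D=(t')^{-1}\partial_u^2$ with Dirichlet conditions. By the maximum principle, $e^{\kappa\mathcal A}$ is a contraction in the supremum norm. If $y$ is $\lambda$-localized, $C^2$, and satisfies the boundary conditions, then mode by mode
$$y=-\int_0^\infty e^{\kappa\mathcal A}e^{\kappa\Delta}(\mathcal A+\Delta)y\,d\kappa .$$
Fact 2 therefore gives
$$\|y\|_\infty\lesssim\lambda^{-2}\|(\mathcal A+\Delta)y\|_\infty. \tag{5}$$
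By linearity, it suffices to prove (4) in two cases.

*Case $g=0$.* Here $q=-\partial_uv/t'$, so $v$ satisfies the Neumann conditions and $(\mathcal A_N+\Delta)v=-f$. By (5), $\|v\|_\infty\lesssim\lambda^{-2}\|f\|_\infty$, and hence $\|\partial_uq\|_\infty\lesssim\|f\|_\infty$. Fix $x$ and an interval $I\subseteq[0,1]$ of length $1/\lambda$. Since $|\int_It'q\,du|\le2\|v\|_\infty$ and $t'\ge1/2$, some point of $I$ has $|q|\le4\lambda\|v\|_\infty$. The bound on $\partial_uq$ then gives $|q|\lesssim\lambda^{-1}\|f\|_\infty$ throughout $I$.

*Case $f=0$.* Here $(\mathcal A_D+\Delta)q=-\Delta g$, so (5) gives $\|q\|_\infty\lesssim\|g\|_\infty$. On $[0,5/8]$ we have $t'\le3/2$, and thus $|\partial_u\Delta v|\lesssim\lambda^2\|g\|_\infty$. The mean of $\Delta v=\partial_uq$ over any subinterval of length $1/(2\lambda)$ is $O(\lambda\|g\|_\infty)$. It follows that $|\Delta v|\lesssim\lambda\|g\|_\infty$ for $u\le5/8$, and so $|v|\lesssim\lambda^{-1}\|g\|_\infty$ there by Fact 2. For $u\ge5/8$, the function $v$ solves $\partial_u((t')^{-1}\partial_uv)+\Delta v=0$, with $\partial_uv=0$ at $u=1$. By the maximum principle and Hopf's lemma, the maximum of $|v|$ on this strip is attained at $u=5/8$. This proves (4).

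For general data, apply (4) to $(P_\lambda g,P_\lambda f)$. If $f=\operatorname{div}\Phi$, then $\lambda^{-1}\|P_\lambda f\|_\infty\lesssim\|\Phi\|_\infty$. Together with Fact 2, this bounds the right side of (4) by a constant times
$$\big(1\wedge(\lambda\ell)^{-3/2}\big)\big(\|g\|_{3/2}+\|f\|_*\big).$$
Sum the solutions over $\lambda$ and use Fact 2 with $\log(1/\ell)\lesssim L$. The series for every term in (3) converges uniformly, so the sum solves (3). Evenness is inherited from the data by uniqueness at each frequency. ∎

### B.2 Proof of Proposition 1

We seek a transport that sends $(x,X(x,u))$ to $(\nabla W(x,u),t(u))$, where
$$\partial_uW=-t'X,\qquad\partial_u\big[F(x,X)\big]=\varrho(\nabla W,u)\det\nabla^2W,\qquad X(\cdot,0)=0,\quad X(\cdot,1)=1. \tag{6}$$
The first equation makes the map a gradient, and the second expresses conservation of mass.

**Step 1: reduction to a fixed point.** Let $A(x,u)=\int_0^ut'(s)\,a(x,s)\,ds$. On $[0,1/2]$, the function $t'$ has period $\delta$, which divides $\tau$. The integral of $t'a$ over the full height of each block therefore vanishes. Consequently, $A=0$ for $u\ge1/2$, and
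$$\|\nabla A\|_{3/2}\lesssim L\delta\tau/\ell=L^{-9}\delta. \tag{7}$$
For unknown functions $\xi$ and $v$ with $\bar v=0$, set
$$X=u-a(x,u)+\xi,\qquad W=\tfrac12\|x\|^2+v+A-\int_0^ut'(s)\big(s+\bar\xi(s)\big)ds .$$
Define
$$\begin{aligned}
g[\xi]&=a_\mu(x,u)-a_\mu(x,X)-b(x,X),\\
N[w]&=\varrho(x+\nabla w,u)\det(I+\nabla^2w)-\varrho(x,u)-\Delta w,\\
f[v]&=\Delta A+N[v+A].
\end{aligned}$$
With $q=\xi-g[\xi]$, we have $F(x,X)=u-a_\nu(x,u)+q$. Direct substitution shows that (6) holds whenever $(q,v)$ solves (3) with data $(g[\xi],f[v])$ and $\bar q=0$. For the boundary conditions, note that $F(x,\cdot)$ is strictly increasing on $\mathbb R$ and fixes $0$ and $1$.

**Step 2: bounds on the data.** Let $\mathcal B$ be the complete metric space of even, periodic pairs $(\xi,v)$ with $\bar v=0$ and $\|\xi\|_{3/2}+\|\nabla v\|_{3/2}\le\delta$. On $\mathcal B$ we have $|X-u|\le L\delta$, so $g[\xi]=0$ for $u\ge5/8$.

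Write $g[\xi]=\delta\,H_u\big(x/\ell,(\xi-a)/\delta\big)$, where
$$H_u(x',y)=\delta^{-1}\big[a_\mu(\ell x',u)-a_\mu(\ell x',u+\delta y)-b(\ell x',u+\delta y)\big],\qquad|y|\le L .$$
The function $H_u$ and its derivatives up to order three are $O(\gamma)$. Indeed, the term $b$ contributes $O(\gamma)$, and the difference of the $a_\mu$ terms contributes $O(L^2\delta/\tau)=O(L^{-8})$. Also, $\|(\xi-a)/\delta\|_{3/2}\lesssim L$. The chain rule gives
$$\|H(\cdot,Y(\cdot))\|_{C^{3/2}}\lesssim\|H\|_{C^2}\big(1+\|Y\|_{C^{3/2}}\big)^2 .$$
Apply this to $H_u$, and to $\partial_yH_u$ along the segment between two arguments. Since $\gamma L^2=L^{-5}$, we obtain
$$\|g[\xi]\|_{3/2}\lesssim L^{-5}\delta,\qquad\|g[\xi]-g[\tilde\xi]\|_{3/2}\lesssim L^{-5}\|\xi-\tilde\xi\|_{3/2}. \tag{8}$$

Next, the rows of the cofactor matrix of a gradient are divergence free. Differentiating $\varrho(x+s\nabla w,u)\det(I+s\nabla^2w)$ in $s$ therefore shows that $N[w]=\operatorname{div}\Psi[w]$, where
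$$\Psi[w]=\int_0^1\big[\varrho(x+s\nabla w,u)\operatorname{cof}(I+s\nabla^2w)-I\big]\nabla w\,ds .$$
This holds for smooth $w$, and in distributions for $C^2$ functions by mollification.

Suppose that $\|\nabla w\|_{3/2},\|\nabla\tilde w\|_{3/2}\le2\delta$. Then $\nabla w/\ell$ and $\nabla^2w$ have $\|\cdot\|_{1/2}$ norm $O(\delta/\ell)=O(L^{-20})$. The function $\varrho-1$ and its first two derivatives in $x/\ell$ are $O(L^{-9})$. View $N$ as a function of $\nabla w/\ell$ and $\nabla^2w$. Its partial derivatives are
$$\ell\,\nabla\varrho(x+\nabla w,u)\det(I+\nabla^2w)\qquad\text{and}\qquad\varrho(x+\nabla w,u)\operatorname{cof}(I+\nabla^2w)-I,$$
and both are $O(L^{-9})$ in $\|\cdot\|_{1/2}$. Likewise, the bracket in $\Psi$ is $O(L^{-9})$, and it changes by $O(\|\nabla w-\nabla\tilde w\|_{3/2}/\ell)$ when $w$ is replaced by $\tilde w$. These bounds give
$$\|N[w]-N[\tilde w]\|_*\lesssim L^{-9}\|\nabla w-\nabla\tilde w\|_{3/2}.$$
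Using $N[0]=0$ and (7), we conclude that on $\mathcal B$,
$$\|f[v]\|_*\lesssim L^{-9}\delta,\qquad\|f[v]-f[\tilde v]\|_*\lesssim L^{-9}\|\nabla v-\nabla\tilde v\|_{3/2}. \tag{9}$$

**Step 3: contraction.** Map $(\xi,v)\in\mathcal B$ to $(q^++g[\xi],v^+)$, where $(q^+,v^+)$ is the solution given by Lemma 4 for the data $(g[\xi],f[v])$. By (8) and (9), the image has norm $O(L^{-4}\delta)$, and the map has Lipschitz constant $O(L^{-4})$. For large $n$, it is a contraction of $\mathcal B$. Its fixed point solves (6) and satisfies
$$\|\xi\|_{3/2}+\|\nabla v\|_{3/2}\lesssim\eta:=L^{-4}\delta. \tag{10}$$

**Step 4: the potential.** The identity $F(x,X)=u-a_\nu+q$ shows that $X$ is $C^1$. By (6), (7) and (10), for large $n$,
$$\tfrac12I\preceq\nabla^2W\preceq2I,\qquad\tfrac12\le\partial_uX\le2,\qquad\|\nabla X\|\le1 .$$
Define
$$\varphi_Z(x,z)=\max_{u\in[0,1]}\big[W(x,u)+z\,t(u)\big],\qquad(x,z)\in\mathbb R^d .$$
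This is a maximum of convex functions. The derivative of the bracket in $u$ is $t'(u)(z-X(x,u))$. Hence the maximizer $U(x,z)$ is unique, and it solves $X(x,U)=(z\vee0)\wedge1$. In particular, $U$ is $O(1)$-Lipschitz. By the envelope theorem, $\varphi_Z$ is $C^1$, with gradient
$$T_Z(x,z)=\big(\nabla W(x,U),\,t(U)\big).$$

For each $u$, the map $\nabla W(\cdot,u)$ is a diffeomorphism of $\mathbb R^{d-1}$. By evenness and periodicity, $\partial_iW=x_i$ whenever $x_i\in\{0,1\}$. Since $\partial_iW$ is strictly increasing in $x_i$, this diffeomorphism maps $[0,1]^{d-1}$ onto itself.

Now consider the measure $\varrho(\nabla W,u)\det\nabla^2W\,dx\,du$ on $\Omega$. By change of variables, its image under $(x,u)\mapsto(\nabla W,t(u))$ is $\nu_Z$. By (6), its image under $(x,u)\mapsto(x,X)$ is $\mu_Z$. Therefore $(T_Z)_\sharp\mu_Z=\nu_Z$.

**Step 5: the modulus.** On an interval of length $s\le\delta$, the function $t$ increases by
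$$O\big(s/(M\delta)\big)=O\big(s\,\omega(\delta)/\delta\big)=O(\omega(s)).$$
An interval of length $s\ge\delta$ meets at most $8Ms+2$ bumps of $\psi$, each contributing at most $1/M$. The increase of $t$ is then $O(s+\omega(\delta))=O(\omega(s))$. Finally, $\partial_u\nabla W=-t'\nabla X$ gives
$$\|\nabla W(x,u)-\nabla W(x',u')\|\le2\|x-x'\|+|t(u)-t(u')| .$$
Since $U$ is $O(1)$-Lipschitz, $T_Z$ has modulus $O(\omega)$. ∎

### B.3 Proof of Proposition 2

Let $\xi,v,q,g,f$ be the functions at the fixed point. For a function $y(x,u)$, write
$$\langle y\rangle(u)=\int_{[0,1]^{d-1}}y(x,u)\cos(\pi x_1)\,dx .$$

**Step 1: the first Fourier mode.** Equation (3) implies, in the weak sense,
$$-\langle q\rangle''+\pi^2t'\langle q\rangle=-\pi^2t'\langle g\rangle-\langle f\rangle',\qquad\langle q\rangle(0)=\langle q\rangle(1)=0 .$$
Integration by parts in $x$ and (9) give $|\langle f\rangle|\lesssim L^{-9}\delta$.

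Let $E_0$ and $E_1$ solve $E''=\pi^2t'E$, with $E_0(0)=E_1(1)=0$ and $E_0'(0)=-E_1'(1)=1$. Since $\int_0^1t'\le2$, Grönwall's inequality bounds both functions and their first derivatives by an absolute constant. Both are nonnegative and convex, so $E_0(u)\ge u$ and $E_1(u)\ge1-u$. The Green's function of the boundary value problem is $E_0(u\wedge s)E_1(u\vee s)/E_0(1)$, and its derivative in $s$ is bounded. For $u\ge5/8$ we have $\xi=q$, and so
$$\langle\xi\rangle(u)=-\frac{\pi^2E_1(u)}{E_0(1)}\int_0^{5/8}E_0\,t'\,\langle g\rangle\,ds+O(L^{-9}\delta). \tag{11}$$

**Step 2: the parity.** Call $(x,u)\in[0,1]^{d-1}\times[0,1/2]$ *regular* if $\chi(2u)=1$ and $|a_Q(x,u)|=1$ for its block $Q$. The remaining points of this half-cube have volume at most $(d+1)\theta$. At a regular point, $a=\pm Z_Q\delta/2$, so (10) gives
$$\sin(2\pi X/\delta)=\sigma\sin(2\pi u/\delta)+O(L^{-4}).$$
Everywhere, $|a_\mu(x,u)-a_\mu(x,X)|\lesssim L^{-8}\delta=\gamma\delta/L$ and $|\chi(2X)-\chi(2u)|\lesssim L\delta$. Hence
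$$-g=\gamma\delta\Big[\sigma\cos(\pi x_1)\sin(2\pi u/\delta)\,\mathbf 1\{u\le\tfrac12\}+e(x,u)+O(1/L)\Big],$$
where $|e|\le2$ and $e$ is supported on the irregular points.

On $[0,1/2]$, the function $t'(u)\sin(2\pi u/\delta)$ has period $\delta$ and mean $1/4$. Since $E_0$ is Lipschitz and $\langle\cos(\pi x_1)\rangle=1/2$, the first term in the bracket contributes $\sigma\gamma\delta J$ to $-\int E_0t'\langle g\rangle$, where
$$J=\frac18\int_0^{1/2}E_0\,du+O(\delta)\ge\frac1{64}-O(\delta).$$
The term $e$ contributes at most $3\|E_0\|_\infty(d+1)\theta\,\gamma\delta$ in absolute value. Our bound on $\|E_0\|_\infty$ is absolute, so we may fix $\theta=\theta(d)$ to make this at most $\gamma\delta/128$. For large $n$, (11) now gives
$$\sigma\langle\xi\rangle(u)\gtrsim\gamma\delta\qquad\text{for all }u\in[3/4,7/8]. \tag{12}$$

**Step 3: displacement of the layers.** For $u\ge5/8$, we have $X=u+\xi$ and
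$$\partial_u\xi=\det(I+\nabla^2v)-1=O(\eta/\ell).$$
For $z\in[3/4,7/8]$, it follows that $U(x,z)=z-\xi(x,z)+O(\eta^2/\ell)$. We also have $t'\lesssim1/(M\delta)$ and $|t''|\lesssim1/(M\delta^2)$. Taylor's theorem yields
$$t(z)-t(U(x,z))=t'(z)\,\xi(x,z)+O\Big(\frac{\eta^2}{M\delta^2}\Big).$$
Since $\int\psi\le M\delta$, we obtain
$$\Theta(T_Z)=\int t'\psi\,\langle\xi\rangle\,dz+O(\eta^2/\delta).$$
Here $\int t'\psi\ge\int\psi^2/(M\delta)=\int\chi^2\ge1/2$, while $\eta^2/\delta=\gamma\delta/L$. The proposition follows from (12). ∎

### B.4 Proof of Lemma 3

Only $n$ of the observations have a law depending on $Z$. If they come from the target, apply $t^{-1}$ to their last coordinates. In either case, their common density on $\Omega$ is at most $2$ and has the form $f_0+\sum_QZ_Qf_Q$, with $f_Q$ supported in $Q$.

The identity $\sum_{z=0}^L(-1)^z\binom Lzz^j=0$ for $j<L$ shows that the even and odd conditioned binomials have the same moments up to order $L-1$. At any configuration with fewer than $L$ observations in each block, the likelihood is a polynomial of degree less than $L$ in each $Z_Q$. The two mixture densities therefore agree at that configuration.

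It remains to bound the probability that some block contains at least $L$ observations. Each block has volume $V=2\ell^dL^{-10}\le2L^{-10}/n$, and there are $1/(2V)$ blocks. Under either prior, this probability is at most
$$\frac1{2V}\binom nL(2V)^L\le n\,(2nV)^{L-1}\le n\,(4L^{-10})^{L-1}.$$
Since $L\ge\log n$, this is less than $1/2$ for large $n$. ∎
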